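\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal K}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}
\newcommand{\U}{\mathcal U}
\newcommand{\loc}[1]{|#1|_{\rm loc}}

\title{Loop series on redundant region graphs:
Generalized belief-propagation and convergence at weak coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou and Wang expanded the partition function of a graphical model over the
looped subgraphs of a region graph. For non-redundant region graphs they
identified the leading term with the Kikuchi approximation, and the
cancellation of dangling edges with generalized belief-propagation. They
asked for an expansion with these properties on redundant region graphs.
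We construct one for every valid region graph and every finite-state model
with positive weights. It coincides term by term with theirs in the
non-redundant case.

We then prove convergence, uniformly in the system size, of the regrouped
series for the free energy on the high-temperature branch of fixed points.
For any cluster-variation region graph with at most $w$ variables per region,
it converges if a local norm of the couplings is below $1/(24w)$. The order
$1/w$ of this radius of analyticity is optimal when many-body interactions
are allowed. For nearest-neighbor models on open hypercubic lattices, with all
cubes of side $n$ as maximal regions, it converges above a temperature
independent of $n$. Its sum per site is then at most $(C\beta J)^{4n}$, where
$J$ bounds the pair energies and $C$ depends only on the dimension. The
exponent $4n$ is optimal.
\end{abstract}

\section{Introduction}

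Belief-propagation (BP) is exact on trees. On other graphs its error is given
by the loop series of Chertkov and Chernyak \cite{CC}. Xiao and Zhou \cite{XZ}
treated general models in the same spirit, obtaining the BP equation as the
condition that subgraphs with dangling edges drop out. Systems with many short
loops need a better leading term. The usual choice is Kikuchi's cluster
variation method \cite{Kikuchi,An,Pelizzola} or its region graph form, whose
message-passing equation is the generalized belief-propagation (GBP) of
Yedidia, Freeman and Weiss \cite{YFW}.

Zhou and Wang \cite{ZW}, continuing \cite{ZWXB}, proved a loop expansion
$Z=Z_0(1+\sum_r L_r)$ on region graphs. If the graph is \emph{non-redundant},
meaning that the regions containing any given variable form a tree, their
$Z_0$ is the Kikuchi value and their message-passing equation is GBP. A
redundant graph is first pruned, and the result is in general neither the
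Kikuchi value nor GBP. Yet even the plaquette approximation of the square
lattice is redundant. They left open the derivation of GBP and its free energy
from an expansion on such graphs. In later work \cite{WZ} they obtained GBP
from a stationarity condition, and noted that the neglect of the remaining
correction lacked a rigorous justification.

The closest earlier result is the cluster-cumulant expansion of Welling,
Gelfand and Ihler \cite{WGI}. Starting from a GBP fixed point, they recompute
the counting numbers on subgraphs closed under taking descendants, and show
that tree-like and disconnected clusters do not contribute. They assess the
accuracy numerically. Convergence theorems for loop corrections, assuming that
the loop weights decay, have been proved around ordinary BP fixed points
\cite{MZ,MSTA}; see \cite{Review} for a survey. For the cluster variation
method itself, Schlijper \cite{Schlijper} proved that certain hierarchies
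approach the exact free energy, and comparisons with exact series go back to
\cite{AT}.

The present paper has three results.

Theorem~\ref{th:loop} solves the problem of \cite{ZW} for finite-state models
with positive weights. On every valid region graph, and for arbitrary positive
messages, it gives an exact expansion over edge subsets. The factor attached
to a dangling parent region is the residual of the GBP equation. At a fixed
point only loops remain and the leading term is the Kikuchi value. On
non-redundant graphs every term equals the corresponding term of \cite{ZW}.

Theorem~\ref{th:conv} concerns region graphs of the cluster-variation kind, on
arbitrary factor graphs. If the regions have at most $w$ variables and the
couplings have local norm below $1/(24w)$, there is a GBP fixed point at which
the free energy series, grouped by sets of variables, converges. The bound does not
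involve the number of regions or the size of the counting numbers, and no
decay of loop weights is assumed. When many-body interactions are allowed, the
order $1/w$ of the radius of analyticity cannot be improved.

Theorem~\ref{th:box} removes the dependence on the region size for
nearest-neighbor models on open hypercubic lattices, with all cubes of side $n$ as
maximal regions. Grouped by bounding boxes, the series converges above a
temperature independent of $n$, and in the worst case its sum has order
exactly $4n$ in the coupling.

All our systems are finite. By convergence we mean that the absolute values of
the terms have a sum per site, and exponentially small tails, bounded
uniformly in the system size.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:loop} derives the
expansion, Sec.~\ref{sec:conv} treats its convergence, and Sec.~\ref{sec:box}
is devoted to lattices. Section~\ref{sec:end} lists some open questions. The
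longer proofs are in four appendices.

\section{The Model and Its Region Graphs}
\label{sec:model}

Let $V$ be a set of $N$ variables, or sites, each with finitely many states
$x_i$. The energy is
\[
H(x)=\sum_{i\in V}E_i(x_i)+\sum_aE_a(x_{\partial a}),
\]
where $\partial a$ is the set of variables in the interaction $a$ and all
energies are finite. Put $\psi_i=e^{-\beta E_i}$, $\psi_a=e^{-\beta E_a}$,
$Z=\sum_xe^{-\beta H(x)}$ and $F=-\beta^{-1}\ln Z$.

Let $\pi_i\propto\psi_i$ be the distribution of the isolated variable $i$. We
use the same symbol for the operator that averages over $x_i$, and write
$\pi_S=\prod_{i\in S}\pi_i$, $\pi=\pi_V$ and $f^\circ=f-\pi f$.

\subsection{Region graphs}

A region consists of a non-empty set of variables and some of the interactions
among them. A region graph $R$ is a finite directed acyclic graph of regions
in which an edge $\mu\to\nu$ requires $\nu$ to be a sub-region of $\mu$. We
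write $\gamma\le\alpha$ if $\gamma=\alpha$ or a directed path leads from
$\alpha$ to $\gamma$. The counting numbers are the unique solution of
\begin{equation}\label{eq:c}
\sum_{\alpha\ge\gamma}c_\alpha=1\qquad(\gamma\in R).
\end{equation}
Let $R_i$ and $R_a$ be the subgraphs induced by the regions containing $i$ and
$a$. As in \cite{YFW,ZW}, we always assume that $R$ is \emph{valid}: each
$R_i$ and each $R_a$ is connected, and its counting numbers add up to $1$. The
graph is non-redundant if every $R_i$ is a tree. In set-theoretic formulas a
region stands for its set of variables.

\subsection{Messages and beliefs}

Put an arbitrary positive function $m_{\mu\to\nu}(x_\nu)$ on each edge, and define
\begin{equation}\label{eq:b}
b_\alpha=\frac1{Z_\alpha}\prod_{i\in\alpha}\psi_i\prod_{a\in\alpha}\psi_a
\prod_{\mu\to\nu:\ \nu\le\alpha,\ \mu\not\le\alpha}m_{\mu\to\nu},
\qquad
\rho_\alpha=\frac{b_\alpha}{\prod_{i\in\alpha}\pi_i(x_i)},
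\end{equation}
where $Z_\alpha$ normalizes the belief $b_\alpha$. Set
$Z_0=\prod_\alpha Z_\alpha^{c_\alpha}$ and $F_0=-\beta^{-1}\ln Z_0$.
In $\prod_\alpha b_\alpha^{c_\alpha}$ the message $m_{\mu\to\nu}$ has exponent
$\sum_{\alpha\ge\nu}c_\alpha-\sum_{\alpha\ge\mu}c_\alpha=0$. This gives the
known identity \cite{WGI,WZ}
\begin{equation}\label{eq:repar}
e^{-\beta H}=Z_0\prod_\alpha b_\alpha^{c_\alpha}
=Z_0\prod_i\pi_i(x_i)\prod_\alpha\rho_\alpha^{c_\alpha}.
\end{equation}
The residual on an edge $e=(\mu\to\nu)$ is
\[
D_e(x_\nu)=\frac{\sum_{x_{\mu\setminus\nu}}b_\mu(x_\mu)}{b_\nu(x_\nu)}-1 .
\]
The parent-to-child GBP equation says that $D_e\equiv0$ on every edge. At a
solution, called a fixed point, $F_0$ is the Kikuchi (region-based) free
energy of the beliefs \cite{YFW}.

\section{Partition Function Expansion on a Redundant Region Graph}
\label{sec:loop}

\subsection{Auxiliary states and counting numbers of a subgraph}

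We combine the auxiliary states of \cite{ZW} with the recomputed counting
numbers of \cite{WGI}, and apply both to an arbitrary set $s$ of edges of $R$.

Let $c^s_\alpha$ solve (\ref{eq:c}) in the graph that has all the regions but
only the edges in $s$. Give each region $\alpha$ a random configuration
$x^\alpha$ as follows. For each variable $i$, keep in $R_i$ only the edges of
$s$. Each resulting connected component receives an independent sample from
$\pi_i$, which is the value of $x_i^\alpha$ throughout that component. Write
$\mathbb E_s$ for the expectation, and define
\begin{equation}\label{eq:L}
W(s)=\mathbb E_s\prod_\alpha\rho_\alpha(x^\alpha)^{c^s_\alpha},
\qquad
L_r=\sum_{s\subseteq r}(-1)^{|r\setminus s|}W(s).
\end{equation}
A region meeting exactly one edge of $r$ is a \emph{leaf} of $r$, and that
edge is \emph{dangling}. A non-empty $r$ without leaves is a \emph{loop}.

\subsection{Dangling edges and the generalized belief-propagation equation}

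\begin{theorem}\label{th:loop}
Let $R$ be any valid region graph, with arbitrary positive messages.
\begin{enumerate}
\item[(i)] $Z=Z_0\bigl(1+\sum_{r\ne\emptyset}L_r\bigr)$. The term $L_r$
involves only the beliefs of the regions met by $r$, and is the product of the
terms of the connected components of $r$.
\item[(ii)] Let $e=(\mu\to\nu)\in r$. If $\nu$ is a leaf of $r$, then $L_r=0$.
If $\mu$ is a leaf, then
\begin{equation}\label{eq:dangle}
L_r=\sum_{s\subseteq r\setminus e}(-1)^{|r\setminus s|-1}\,
\mathbb E_s\Bigl[D_e(x^\nu)\prod_\alpha\rho_\alpha(x^\alpha)^{c^s_\alpha}\Bigr].
\end{equation}
The factors $D_e$ all vanish identically exactly at the GBP fixed points, and
there
\begin{equation}\label{eq:main}
F=F_0-\frac1\beta\ln\Bigl[1+\sum_{{\rm loops}\ r}L_r\Bigr].
\end{equation}
\item[(iii)] If the edges of $r$ contain no cycle lying within a single $R_i$,
then
\begin{equation}\label{eq:old}
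L_r=\sum_{\{x^\alpha\}}\prod_\alpha b_\alpha(x^\alpha)
\prod_{(\mu\to\nu)\in r}
\Bigl[\frac{\prod_{i\in\nu}\delta(x_i^\mu,x_i^\nu)}{b_\nu(x^\nu)}-1\Bigr].
\end{equation}
Here cycles are taken without regard to the directions of the edges.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The counting numbers in a component of $s$ depend only on that component,
and different components have independent configurations. An isolated region
contributes $\pi\rho_\alpha=1$. Hence $W(\emptyset)=1$, and $W$ and $L$
factorize as stated. When $s$ contains all edges, each $R_i$ is a single
component, so $W(s)=Z/Z_0$ by (\ref{eq:repar}). M\"obius inversion gives
$W(s)=\sum_{r\subseteq s}L_r$.

(ii) Take $s\subseteq r\setminus e$ and add $e$. This does not alter the joint
law of the configurations of the regions other than the leaf.

If $\nu$ is the leaf, its new ancestors are $\mu$ and the ancestors of $\mu$
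in $s$. Their counting numbers add up to $1$, so that of $\nu$ becomes $0$.
No other counting number changes, and $W(s\cup e)=W(s)$.

If $\mu$ is the leaf, then $c^{s\cup e}$ is obtained from $c^s$ by lowering
the counting number of $\nu$ by $1$. Indeed, for $\gamma\le\nu$ in $s$, the
sum (\ref{eq:c}) gains the term $c^s_\mu=1$ and loses $1$ at $\nu$. For other
$\gamma$ it is unchanged. Under $\mathbb E_{s\cup e}$, the configuration
$x^\mu$ agrees with $x^\nu$ on $\nu$, and its other entries are independent of
everything else. Averaging over them turns $\rho_\mu/\rho_\nu$ into
$1+D_e(x^\nu)$. Thus $W(s\cup e)-W(s)$ is the expectation in
(\ref{eq:dangle}). In both cases, pair $s$ with $s\cup e$ in (\ref{eq:L}).

(iii) Let $s\subseteq r$, and let $k_\alpha$ be the number of parents of
$\alpha$ in $s$. A region $\gamma$ and its ancestors in $s$ lie in $R_i$ for
any $i\in\gamma$, so they span a tree in $s$. Counting its vertices and edges
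gives $\sum_{\alpha\ge\gamma}(1-k_\alpha)=1$. Therefore
$c^s_\alpha=1-k_\alpha$. The same count, in each component of each $R_i$,
shows that $\{x^\alpha\}$ has probability
\[
\prod_\alpha\prod_{i\in\alpha}\pi_i(x_i^\alpha)
\prod_{(\mu\to\nu)\in s}\ \prod_{i\in\nu}
\frac{\delta(x_i^\mu,x_i^\nu)}{\pi_i(x_i^\nu)} .
\]
So $W(s)$ is the right side of (\ref{eq:old}) with $s$ in place of $r$ and the
terms $-1$ omitted. The alternating sum restores them.
\end{proof}

If $R$ is non-redundant, (iii) applies to every $r$. At a fixed point of the
equation of \cite{ZW}, their weight $w_\alpha$ is $b_\alpha$, and their
$p_{\mu\to\nu}p_{\nu\to\mu}/Z_{(\mu,\nu)}$ is $b_\nu$. Formula (\ref{eq:old})
is then precisely their correction term.

\section{Convergence of the Expansion for the Free Energy}
\label{sec:conv}

Let $\K$ be the family of non-empty sets of variables contained in some
region. We say that $R$ is of \emph{Kikuchi type} if, for every $A\in\K$, the
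regions containing $A$ induce a connected subgraph $R_A$ whose counting
numbers add up to $1$. The cluster variation method takes a family of regions
closed under non-empty intersections and ordered by inclusion. Such a graph is
of Kikuchi type, because $R_A$ has a least element. From now on $R$ is of
Kikuchi type.

\subsection{The high-temperature branch}

Every function of $x$ is the sum of its components
$f_A=\prod_{i\in A}(1-\pi_i)\,\pi_{V\setminus A}f$, $A\subseteq V$. Define
\[
\|f\|=\sum_A3^{|A|}\|f_A\|_\infty,\qquad
\loc f=\max_i\sum_{A\ni i}\|f_A\|.
\]
Let $\V$ be the space of complex functions with $f_A=0$ for $A\notin\K$. The
couplings of the model are represented by
\begin{equation}\label{eq:Phi0}
\Phi^0=\Bigl(-\beta\sum_aE_a\Bigr)^{\!\circ}\in\V,\qquad
\loc{\Phi^0}\le\beta\max_i\sum_{a:\,i\in\partial a}7^{|\partial a|}\|E_a\|_\infty .
\end{equation}
The bound follows from $\|f_A\|_\infty\le2^{|A|}\|f\|_\infty$. It involves
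neither the external fields nor the number of states.

The next lemma is the familiar form of the cluster variation equations in
terms of correlation functions \cite{SDG,Votyakov}. Appendix~\ref{app:mess}
proves it in our setting.

\begin{lemma}\label{lem:mess}
Positive functions $\rho_\alpha(x_\alpha)$ come from a GBP fixed point if and
only if there is $g\in\V$ with
\begin{equation}\label{eq:cvm}
\rho_\alpha=1+\pi_{V\setminus\alpha}\,g\quad\mbox{for all }\alpha,
\qquad
\Bigl(\sum_\alpha c_\alpha\ln\rho_\alpha\Bigr)^{\!\circ}=\Phi^0 .
\end{equation}
\end{lemma}

The map $g\mapsto\Phi^0$ in (\ref{eq:cvm}) is analytic near $0$, and its
derivative at $0$ is the identity. It therefore has a unique local analytic
inverse, which we call the \emph{high-temperature branch}.

\subsection{Grouping the loops by their variables}

At a fixed point put $\rho_S=1+\pi_{V\setminus S}\,g$ for $S\in\K$, and
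$\rho_\emptyset=1$. Define $\Theta_S$ recursively by
$\ln\rho_S=\sum_{\emptyset\ne S'\subseteq S}\Theta_{S'}$. For $U\subseteq V$ let
\begin{equation}\label{eq:WU}
W[U]=\pi\prod_\alpha\rho_{\alpha\cap U}^{c_\alpha}
=\pi\exp\sum_{S\in\K,\ S\subseteq U}\Theta_S,
\qquad
\ell[U]=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\ln W[U'] .
\end{equation}
The two expressions for $W[U]$ agree because $R$ is of Kikuchi type. Then
\begin{equation}\label{eq:Q}
Q:=\beta(F_0-F)=\ln W[V]=\sum_U\ell[U].
\end{equation}

This series is a regrouping of (\ref{eq:main}). To see it, take all sets of
$\K$ as regions, with all their interactions and with edges
$S\to S\setminus i$ for $|S|\ge2$. This graph is of Kikuchi type, and by
Lemma~\ref{lem:mess} and (\ref{eq:WU}) it has the same solutions $g$ and the
same $F_0$. If $s_U$ is its set of edges between subsets of $U$, then
$W[U]=W(s_U)=1+\sum_{{\rm loops}\ r\subseteq s_U}L_r$. Thus $\ell[U]$ is the
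part of the logarithm in which the loops use exactly the variables $U$. In
this form (\ref{eq:Q}) is a cluster-cumulant expansion in the sense of
\cite{WGI}.

Say that $i\in U$ \emph{dangles in $U$} if the union $M$ of all $S\in\K$ with
$i\in S\subseteq U$ belongs to $\K$.

\begin{lemma}\label{lem:site}
If $i$ dangles in $U$, then $W[U]=W[U\setminus i]$ and $\ell[U]=0$.
\end{lemma}

\begin{proof}
The terms $\Theta_S$ with $i\in S\subseteq U$ add up to
$\ln(\rho_M/\rho_{M\setminus i})$, and $\pi_i\rho_M=\rho_{M\setminus i}$. This
proves the first claim. The site $i$ also dangles in every subset of $U$
containing it, so the terms of $\ell[U]$ cancel in pairs.
\end{proof}

We shall use three properties of the high-temperature branch near $\Phi^0=0$.
\begin{enumerate}
\item[(P1)] If $\Phi^0$ depends only on $x_X$, so does $g$, because
$g\mapsto\Phi^0$ preserves this subspace and is locally invertible on it.
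Hence $W[U]=W[U\cap X]$, and $\ell[U]=0$ unless $U\subseteq X$.
\item[(P2)] If $\Phi^0$ is a sum of two functions of disjoint sets of
variables, then each $\rho_S$ and each $W[U]$ is the product of those of the
two summands. Indeed, the products are consistent and solve (\ref{eq:cvm}).
\item[(P3)] The derivative of $Q$ in the direction $f\in\V$ is $p(f)-b(f)$,
where $p(f)=\pi(fe^{\Phi^0})/\pi(e^{\Phi^0})$ and $b(f)=\pi((1+g)f)$.
\end{enumerate}
For (P3), write $\sum_\alpha c_\alpha\ln\rho_\alpha=\Phi^0-\zeta$ with $\zeta$
constant in $x$, so that $Q=\ln\pi(e^{\Phi^0})-\zeta$. Differentiate the first
identity and apply $b$. Since
$b({\rm d}\ln\rho_\alpha)=\pi({\rm d}\rho_\alpha)=0$, we get
${\rm d}\zeta=b(f)$.

\subsection{The radius of convergence}

\begin{theorem}\label{th:conv}
(i) Let $R$ be of Kikuchi type, with at most $w$ variables in each region. The
high-temperature branch and $Q$ extend analytically to the ball
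$\loc{\Phi^0}<1/(24w)$ of $\V$. For a model whose $\Phi^0$ lies in this ball,
the branch gives a GBP fixed point, and for every site $i$ and integer $k\ge0$,
\begin{equation}\label{eq:tail}
\sum_{U\ni i,\ |U|>kw}\bigl|\ell[U]\bigr|
\le4\loc{\Phi^0}\bigl(12w\loc{\Phi^0}\bigr)^k .
\end{equation}
(ii) For every $w\ge4$ there is such a region graph, on Ising spins in zero
field, for which $Q$ has no analytic extension to the ball
$\loc{\Phi^0}<20/w$ of $\V$.
\end{theorem}

The balls include many-body interactions on all sets of $\K$. Part (i) is
proved in Appendix~\ref{app:conv}.

\begin{proof}[Proof of (ii)]
Take $m=w-1$ pairs of spins $(\sigma_l,\sigma_l')$. Let the regions be all
non-empty sets of at most $w$ spins. Put
\[
\Phi^0=K\sum_l\sigma_l\sigma_l'+\epsilon f,\qquad
f=\prod_l(\sigma_l+\sigma_l')\in\V,\qquad\tau=\tanh K .
\]
At $\epsilon=0$ the exact marginals have
$\rho_\alpha=\prod(1+\tau\sigma_l\sigma_l')$, the product running over the
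pairs inside $\alpha$. They solve (\ref{eq:cvm}), so for small $K$ they form
the high-temperature branch.

Let $P_S$ be the conditional expectation given $x_S$ in the Gibbs distribution
$p$ at $\epsilon=0$, and let
$\tilde P_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}P_{S'}$. As
$P_\emptyset f=0$, we have
$\sum_\alpha c_\alpha P_\alpha f=\sum_{|S|\le w}\tilde P_Sf$. The operators
$\tilde P_S$ factorize over the pairs. Acting on $\sigma_l+\sigma_l'$, the
empty set gives $0$, the two singletons together multiply by $1+\tau$, and the
whole pair multiplies by $-\tau$. A contributing set $S$ meets every pair, so
it contains at most one whole pair. Therefore
\[
\sum_\alpha c_\alpha P_\alpha f=\theta f,\qquad
\theta=(1+\tau)^m-m\tau(1+\tau)^{m-1}=(1+\tau)^{m-1}\bigl[1-(w-2)\tau\bigr].
\]
The marginals of $p\,(1+\epsilon f/\theta)$ thus solve (\ref{eq:cvm}) to first
order in $\epsilon$. By (P3), for small $K$,
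\[
\partial_\epsilon^2Q\big|_{\epsilon=0}=p(f^2)(1-1/\theta)=(2+2\tau)^m(1-1/\theta).
\]
This has a pole at $\tau=1/(w-2)$, where
$\loc{\Phi^0}=9\,{\rm artanh}\frac1{w-2}<20/w$.
\end{proof}

\section{Results on Hypercubic Lattices}
\label{sec:box}

Let $V=\{1,\dots,L\}^d$ with $d\ge2$, and let $2\le n<L$. The interactions are
nearest-neighbor pair energies with $|E_{ij}|\le J$, where $J>0$. They may vary from bond to
bond, and the fields and the finite state sets are arbitrary. The Ising, Potts
and $\pm J$ Edwards-Anderson models are included.

Consider the chain of integer intervals
\[
I_{2a-1}=[a,a+n-1],\qquad I_{2a}=[a+1,a+n-1],
\]
with index running from $1$ to $2(L-n)+1$. The regions are the products
$\alpha=I_{t_1}\times\dots\times I_{t_d}$, with all the bonds inside them. An
edge changes one odd index by $\pm1$. Then $c_\alpha=\prod_k(-1)^{t_k-1}$.
For $d=n=2$ this is the redundant plaquette graph discussed in \cite{ZW}.

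The sets of $\K$ are those that fit in a cube of side $n$. The intervals
containing a projection of such a set have consecutive indices, beginning and
ending with an odd one. Hence $R$ is valid and of Kikuchi type.

Theorem~\ref{th:conv} would require $\beta J$ to be of order $n^{-d}$. To do
better we group the terms as in the finite lattice method \cite{dNE}. For a box
$B\subseteq V$ with sides of $n_1,\dots,n_d$ sites, let
$\lambda(B)=\sum_k(n_k-1)$. Let $\ell_B$ be the sum of $\ell[U]$ over the sets
$U$ with bounding box $B$. Then $\beta(F_0-F)=\sum_B\ell_B$.

\begin{theorem}\label{th:box}
There is a constant $C$, depending only on $d$, such that the following holds
for all $n$ and $L$ whenever $\varepsilon=C\beta J\le1/2$. The
high-temperature branch extends analytically along the segment from $0$ to
$\Phi^0$ and gives a GBP fixed point. At this fixed point:
\begin{enumerate}
\item[(i)] $\ell_B=0$ unless two sides of $B$ have more than $n$ sites, and
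$|\ell_B|\le\varepsilon^{\lambda(B)}$ for every $B$.
\item[(ii)] $\beta|F-F_0|\le N\varepsilon^{4n}$.
\item[(iii)] For some zero-field Ising model with couplings in $\{0,J\}$,
\[
\beta(F_0-F)\ge\frac N{(2n+2)^2}\ln\bigl(1+\tanh^{4n}\beta J\bigr).
\]
\end{enumerate}
\end{theorem}

At most $N(k+1)^d$ boxes have $\lambda(B)=k$, so (i) gives convergence
uniformly in $n$ and $L$. The proof is in Appendix~\ref{app:box}. Its main
step expands all conditional averages by one common rule. The rule is chosen
so that each term occurs for a product of index intervals, over which the
counting numbers add up to $0$ or $\pm1$.

\section{Conclusion and outlook}
\label{sec:end}

The partition function expansion does not require the removal of redundancy.
Once the counting numbers are allowed to follow the subgraph, GBP cancels the
dangling edges on every valid region graph. For graphs of Kikuchi type the
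regrouped series converges at weak coupling, and for overlapping cubes the
required temperature does not grow with the cube.

The convergence results concern the high-temperature branch. We have not shown
that it minimizes the Kikuchi free energy globally, or that a given message
iteration reaches it. It remains open how far toward a phase transition the
series converges. We have also not treated the grand partition function of
\cite{ZW}. On a redundant graph different messages can give the same beliefs,
and a sum over fixed points would have to take this into account.

\appendix

\section{Recovering the messages from the beliefs}
\label{app:mess}

We prove Lemma~\ref{lem:mess}. The equation $D_{\mu\to\nu}\equiv0$ says that
$(\rho_\mu)_A=(\rho_\nu)_A$ for all $A\subseteq\nu$. Since $R_A$ is connected,
these equations and normalization are equivalent to the first part of
(\ref{eq:cvm}). The second part is necessary by (\ref{eq:repar}).

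For sufficiency we treat logarithms of messages as flows, as in \cite{Peltre}.
Put $y_\alpha=\ln\rho_\alpha-\sum_{a\in\alpha}\ln\psi_a$, and define
$h_\gamma(x_\gamma)$ by $y_\alpha=\sum_{\gamma\le\alpha}h_\gamma$. By
(\ref{eq:c}) and (\ref{eq:cvm}), the function
$\sum_\gamma h_\gamma=\sum_\alpha c_\alpha y_\alpha$ is constant.

For $A\in\K$, the components $(h_\gamma)_A$ thus vanish outside $R_A$ and add
up to zero. They are therefore the net inflows of a flow on a spanning tree of
$R_A$, with values in the functions of $x_A$. Let $\ln m_{\mu\to\nu}$ be the
sum over $A$ of the flows through $\mu\to\nu$. No edge leaves the set
$\{\gamma\le\alpha\}$. So the sum of $\ln m$ over the edges entering this set is
$y_\alpha$, up to a constant. This is (\ref{eq:b}).\qed

\section{Conditional averages at weak coupling}
\label{app:cond}

The norm $\|\cdot\|$ dominates the supremum norm and is not increased by any
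$\pi_i$. It also satisfies $\|fg\|\le\|f\|\,\|g\|$. Indeed, the components of
$f_Ag_{A'}$ lie on the sets $(A\triangle A')\cup S$ with
$S\subseteq A\cap A'$. Each is bounded by
$2^{|S|}\|f_A\|_\infty\|g_{A'}\|_\infty$, and
$3^{|A\triangle A'|}\,7^{|A\cap A'|}\le3^{|A|+|A'|}$.

The next argument is a version of the classical method of correlation
equations \cite{GM,HS,Israel}.

\begin{lemma}\label{lem:cond}
Let $\Phi\in\V$ with $\loc\Phi\le\eta\le1/10$, and let $S\subseteq V$. Then
$\pi_{V\setminus S}e^\Phi$ has no zeros, and
$P_Sf=\pi_{V\setminus S}(fe^\Phi)/\pi_{V\setminus S}(e^\Phi)$ satisfies
$\|P_Sf\|\le\|f\|$ for every function $f$.
\end{lemma}

\begin{proof}
Put $h_j=\sum_{A\ni j}\Phi_A$ and $K_jf=\pi_j(fe^{h_j})/\pi_j(e^{h_j})$.
If $j\in A$, then $\pi_jf_A=0$. Since $\|e^{h_j}-1\|\le e^\eta-1$,
\begin{equation}\label{eq:K}
\|K_jf_A\|\le\frac{e^\eta-1}{2-e^\eta}\,\|f_A\|\le2\eta\|f_A\| .
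\end{equation}
Also $\pi_j(e^\Phi K_jf)=\pi_j(e^\Phi f)$.

Replace each component $f_A$ with $A\not\subseteq S$ by $K_jf_A$, for some
$j\in A\setminus S$, and repeat with the resulting function. A round preserves
$\pi_{V\setminus S}(fe^\Phi)$ and does not increase the norm. After $m$
rounds, the components not contained in $S$ have total norm at most
$(2\eta)^m\|f\|$. The process therefore converges to a function
$\tilde f(x_S)$ with $\|\tilde f\|\le\|f\|$ and
$\pi_{V\setminus S}(fe^\Phi)=\tilde f\,\pi_{V\setminus S}(e^\Phi)$.
The choice $f=e^{-\Phi}$ shows that the last factor never vanishes. Hence
$P_Sf=\tilde f$.
\end{proof}

On the convex set $\loc\Phi<1/10$ we may thus define the analytic map
$G_S(\Phi)=\ln\pi_{V\setminus S}e^\Phi$, with $G_S(0)=0$. Its derivative is
$P_S$, so $\|G_S(\Phi)-G_S(\Phi')\|\le\|\Phi-\Phi'\|$. If $\Phi'$ is $\Phi$
without the components meeting $S$, then $G_S(\Phi')=G_\emptyset(\Phi')$.
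Consequently
\begin{equation}\label{eq:G}
|G_\emptyset(\Phi)|\le\|\Phi\|,\qquad
\|G_S(\Phi)-G_\emptyset(\Phi)\|\le2|S|\,\loc\Phi .
\end{equation}

\section{Convergence on a region graph of Kikuchi type}
\label{app:conv}

We prove Theorem~\ref{th:conv}(i). For sets $A_1,\dots,A_k$, let
$T(A_1,\dots,A_k)$ be the number of spanning trees of the graph on
$\{1,\dots,k\}$ that joins $l$ and $l'$ when $A_l\cap A_{l'}\ne\emptyset$. We
use two published facts.
\begin{enumerate}
\item[(a)] Let $\Xi$ be the sum of $\prod_l\kappa_{A_l}$ over all families of
pairwise disjoint non-empty sets. As a formal power series,
$\ln\Xi=\sum_{k\ge1}\frac1{k!}\sum_{A_1,\dots,A_k}
\phi(A_1,\dots,A_k)\prod_l\kappa_{A_l}$. The Mayer coefficients $\phi$ depend
only on the intersection graph, with $\phi(A)=1$ and $|\phi|\le T$
\cite{Penrose,SS}.
\item[(b)] If $Y_l$ is a real function of $x_{A_l}$, the joint cumulant of
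$Y_1,\dots,Y_k$ under a product measure has modulus at most
$2^{k-1}T(A_1,\dots,A_k)\prod_l\|Y_l\|_\infty$ \cite[Chap.~9]{FMN}.
\end{enumerate}
Suppose that weights $a^l_A\ge0$ on $\K$ satisfy
$\sum_{A\ni j}a_A^l\le\eta_l$ for all $j$. Then
\begin{equation}\label{eq:tree}
\frac1{k!}\sum_{A_1\cup\dots\cup A_k\ni i}T(A_1,\dots,A_k)\prod_la^l_{A_l}
\le\frac{k^{k-1}w^{k-1}}{k!}\prod_l\eta_l
\le\frac{(ew)^{k-1}}k\prod_l\eta_l .
\end{equation}
To see this, choose one of the $k^{k-1}$ rooted trees, with the root set
containing $i$, and sum from the leaves inward. Each other set must contain
one of at most $w$ sites of its parent.

For $\kappa\in\V$ and $S\in\K$, let $\rho_S$ be the sum of
$\prod_l\kappa_{A_l}$ over families of pairwise disjoint non-empty subsets of
$S$. The empty family contributes $1$. Then
$\pi_i\rho_S=\rho_{S\setminus i}$, so the first part of (\ref{eq:cvm}) holds.

Let $\loc\kappa\le1/(20w)$, so that $ew\loc\kappa\le1/7$. By (\ref{eq:tree})
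the series in (a) converges absolutely in $\|\cdot\|$. Thus $\rho_S$ is its
exponential, and is positive for real $\kappa$. The function $\Theta_S$
consists of the terms with $\bigcup_lA_l=S$, and
\[
\sum_{S\in\K,\ S\ni i}\|\Theta_S\|\le\tfrac76\loc\kappa .
\]
The second part of (\ref{eq:cvm}) becomes
\[
\kappa=\Phi^0-\mathcal N(\kappa),\qquad
\mathcal N(\kappa)=\Bigl(\sum_{S\in\K}\Theta_S\Bigr)^{\!\circ}-\kappa .
\]
The counting numbers no longer appear, and $\mathcal N$ contains only terms
with $k\ge2$. Write a difference of two $k$-fold products as a telescoping sum
of $k$ terms and apply (\ref{eq:tree}). This shows that $\mathcal N$ has
Lipschitz constant at most $\sum_{k\ge2}7^{1-k}=1/6$ for $\loc\cdot$.

If $\loc{\Phi^0}<1/(24w)$, the map $\kappa\mapsto\Phi^0-\mathcal N(\kappa)$ is
therefore a contraction of the ball $\loc\kappa\le1/(20w)$ into itself. Its
fixed point satisfies $\loc\kappa\le\frac65\loc{\Phi^0}$, and is analytic in
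$\Phi^0$ as a uniform limit of analytic iterates. It extends the
high-temperature branch, and Lemma~\ref{lem:mess} supplies the messages. The
function $Q=G_\emptyset(\Phi^0)+\sum_S\pi\Theta_S$ is analytic as well.

Now let $\Phi^0$ be real. We have
$\sum_{S\ni i}\|\Theta_S\|_\infty\le2\loc{\Phi^0}$. By (b) and
(\ref{eq:tree}), the cumulant expansion of $\ln W[U]$ in (\ref{eq:WU})
converges absolutely. M\"obius inversion gives
\[
\ell[U]=\sum_{j\ge1}\frac1{j!}\sum_{S_1\cup\dots\cup S_j=U}
\langle\Theta_{S_1};\dots;\Theta_{S_j}\rangle ,
\]
where the brackets denote joint cumulants under $\pi$. If $|U|>kw$, then
$j>k$. The left side of (\ref{eq:tail}) is thus at most
$\sum_{j>k}(2ew)^{j-1}(2\loc{\Phi^0})^j$. Since $4e<12$ and
$12w\loc{\Phi^0}<1/2$, this proves (\ref{eq:tail}).\qed

\section{Convergence for overlapping cubes}
\label{app:box}

We prove Theorem~\ref{th:box}. The constants $C_0,C_1,z_1,z_2$ below depend
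only on $d$. Put $\eta=1/(24d)$ and $\U=\{\Phi\in\V:\loc\Phi<\eta\}$. We seek
the beliefs as the marginals of a single distribution, in the form
$\rho_S=\exp(G_S(\Phi)-G_\emptyset(\Phi))$ with $\Phi\in\U$. Such beliefs are
automatically consistent. For a box $B$ define
\[
\G_B(\Phi)=\Bigl(\sum_\alpha c_\alpha G_{\alpha\cap B}(\Phi)\Bigr)^{\!\circ}\in\V,
\qquad \R(\Phi)=\G_V(\Phi)-\Phi .
\]
Both vanish at $\Phi=0$, and (\ref{eq:cvm}) reads $\Phi+\R(\Phi)=\Phi^0$.

Measure distances and diameters in the maximum norm of $\mathbb Z^d$. For
$q\ge1$ let
\[
\|f\|_q=\max_{j\in V}\sum_{A\ne\emptyset}2^{-{\rm dist}(j,A)/q}\|f_A\| .
\]
Summing $2^{-{\rm dist}(j,i)/q}$ over the sites $i$ shows that
$\loc f\le\|f\|_q\le C_0q^d\loc f$.

\subsection{Cancellation among the regions}

\begin{lemma}\label{lem:key}
Let the components of $\Phi\in\U$ lie on sets of diameter at most $q$. For
every box $B$ and $f\in\V$, the derivative of $\G_B$ satisfies
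\[
\|\G_B'(\Phi)f-\pi_{V\setminus B}f\|_q\le\tfrac12\|f\|_q .
\]
\end{lemma}

\begin{proof}
Up to a constant, the derivative is
$\sum_\alpha c_\alpha P_{\alpha\cap B}f$. The set $\alpha\cap B$ is defined by
$2d$ inequalities $a_k\le j_k$ and $j_k\le a_k'$. Here $a_k$ is the larger of
the left endpoints of $I_{t_k}$ and of the $k$th side of $B$, and $a_k'$ is
the smaller of the right endpoints. Both are non-decreasing functions of
$t_k$. This description is also valid when $\alpha\cap B$ is empty. Fix an
order of the $2d$ inequalities.

Compute $P_{\alpha\cap B}f_A$ by the process of Lemma~\ref{lem:cond}, with the
following rule. Find the first inequality $\omega$ violated by some site of
the current set. Apply $K_j$ at the site $j$ of that set which is extreme in
the direction of $\omega$, breaking ties lexicographically. This site lies
outside $\alpha\cap B$.

We obtain an absolutely convergent sum over histories
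$h=(A_0,\omega_1,A_1,\dots,\omega_m,A_m)$, with $A_0=A$ and
$A_m\subseteq\alpha\cap B$. The term $f^h$ arises from $f_A$ by applying
$K_{j_l}$ and taking the component on $A_l$, for $l=1,\dots,m$. The site $j_l$
is determined by $A_{l-1}$ and the label $\omega_l$. Thus $f^h$ does not
depend on $\alpha$.

A given history occurs for $\alpha$ exactly when its sets violate certain of
the inequalities and satisfy certain others. Each such requirement confines
one index $t_k$ to an initial or a final segment of the chain. The admissible
$(t_1,\dots,t_d)$ therefore form a product of intervals, and their counting
numbers add up to $0$ or $\pm1$.

For $m=0$ this sum is $1$ if $A\subseteq B$ and $0$ otherwise, so these
histories produce $\pi_{V\setminus B}f$. By (\ref{eq:K}), the terms of all
histories of length $m$ starting at $A$ have total norm at most
$(2d\cdot2\eta)^m\|f_A\|$. The set $A_m$ lies within distance $mq$ of $A$, so
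its weight in $\|\cdot\|_q$ is at most $2^m$ times that of $A$. Finally,
$\sum_{m\ge1}(8d\eta)^m=1/2$.
\end{proof}

In particular, on the convex set $\U$ the map $\R$ is $\frac12$-Lipschitz, and
$\G_B$ is $\frac32$-Lipschitz, for $\|\cdot\|_n$.

\subsection{Orders of vanishing}

Let $\Phi^0=(\sum_iu_i(x_i)+\sum_{(ij)}v_{ij}(x_i,x_j))^\circ$ with small
complex tables $u_i$ and $v_{ij}$, and expand in their entries. The
\emph{graph} of a monomial is the set of bonds whose entries occur in it. Its
\emph{degree} is its total degree in $v$.

Suppose that all $v_{ij}$ between a set $X$ and its complement vanish. Then
each of $\R(\Phi^0)$, $\ell[U]$ and $Q$ is a function of the tables inside $X$
plus a function of the tables outside. This is immediate for $\R$, and follows
from (P2) for the others. So in these three series every monomial has a
connected or empty graph.

Call a box a \emph{tube} if at most one of its sides has more than $n$ sites.
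A connected graph that lies in no tube extends over at least $n$ lattice
spacings in each of two directions.

\begin{lemma}\label{lem:order}
All monomials of $\R(\Phi^0)$ at $u=0$ have degree at least $2n$. Those of
$\ell_B$ at $u=0$ have degree at least $\lambda(B)$, and $\ell_B=0$ if $B$ is
a tube. Those of $Q$ have degree at least $4n$.
\end{lemma}

\begin{proof}
Let $u=0$, and let $v$ be real and supported in a tube $X$. Cut $X$ into slices
across its longest direction. A non-empty subset of $X$ belongs to $\K$ exactly
when it lies within $n$ consecutive slices. For the exact marginals,
$\sum_\alpha c_\alpha\ln\rho_\alpha=\sum_{S\in\K,\,S\subseteq X}\Theta_S$ is
therefore the sum of $\ln\rho$ over the windows of $n$ slices, minus the sum
over the overlaps of consecutive windows. The slices form a Markov chain and
$n\ge2$, so this equals $\ln\rho_X=\Phi^0+{\rm const}$. (If $X$ has at most
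$n$ slices, the equality is immediate.) Hence $\R(\Phi^0)=0$, which proves the
first claim.

By (P1), the graph of a monomial of $\ell[U]$ at $u=0$ visits every site of
$U$. Being connected, it has at least $\lambda(B)$ bonds if $B$ is the
bounding box of $U$. If $U$ lies in a tube, a site of $U$ that is extreme in
the long direction dangles. Lemma~\ref{lem:site} then gives $\ell[U]=0$, and
by induction $W[U]=1$.

Together with (P1) and (P2), this shows that $Q=0$ for all $u$ whenever $v$ is
supported in a tube. Suppose $Q\not\equiv0$, and take a monomial of $Q$ of
least degree $m$. Its graph is connected and lies in no tube. So it crosses at
least $2n$ of the hyperplanes that separate consecutive lattice layers.

Suppose the monomial has total degree $1$ in the bonds crossing one of these
hyperplanes, through the entry $v_{ij}(x_i,x_j)$. Differentiate in that entry
and set all the crossing tables to zero. By (P2) and (P3),
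\[
\frac{\partial Q}{\partial v_{ij}(x_i,x_j)}
=p_i(x_i)p_j(x_j)-b_i(x_i)b_j(x_j)
=p_j(x_j)\frac{\partial Q}{\partial u_i(x_i)}
+b_i(x_i)\frac{\partial Q}{\partial u_j(x_j)},
\]
where $p_i$ and $b_i$ are the exact and the approximate one-site marginals.
The left side contains a monomial of degree $m-1$, whereas all monomials on
the right have degree at least $m$. This contradiction shows that each of the
hyperplanes accounts for degree at least $2$. A bond crosses only one
hyperplane, so $m\ge4n$.
\end{proof}

\subsection{Continuation of the branch}

Keep $\pi$ fixed and put $\hat\Phi=(-J^{-1}\sum E_{ij})^\circ$. Consider
$\Phi^0=z\hat\Phi$ for complex $z$; the given model is $z=\beta J$. As in
(\ref{eq:Phi0}), $\loc{\hat\Phi}\le98d$.

For $|z|\le z_1=\eta/(200d)$ we have $\loc{z\hat\Phi}<\eta/2$, and hence
$\|\R(z\hat\Phi)\|_n\le C_0n^d\eta/4$. Lemma~\ref{lem:order} and the Schwarz
lemma improve this bound by the factor $(|z|/z_1)^{2n}$. Choose
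$0<z_2\le z_1$ so that
\[
C_0n^d(z_2/z_1)^{2n}\le\tfrac12\quad\mbox{for all }n\ge2,
\qquad 147\,d\,C_0z_2\le\eta/2 .
\]
For $|z|<z_2$ we get $\|\R(z\hat\Phi)\|_n\le\eta/8$. The map
$\Psi\mapsto-\R(z\hat\Phi+\Psi)$ is then a $\frac12$-contraction of the ball
$\|\Psi\|_n\le\eta/4$ of $\V$ into itself. Its fixed point $\Psi(z)$ is analytic,
real for real $z$, and zero at $z=0$.

The beliefs defined by $\Phi(z)=z\hat\Phi+\Psi(z)$ solve (\ref{eq:cvm}), so
they extend the high-temperature branch. For real $z$ they are positive, and
Lemma~\ref{lem:mess} gives a GBP fixed point.

\subsection{Bounds on the terms and on their sum}

Apply Lemma~\ref{lem:key} with $q=1$ on the segment from $0$ to $z\hat\Phi$,
and with $q=n$ on the segment from $z\hat\Phi$ to $\Phi(z)$. This gives
\[
\loc{\G_B(\Phi(z))}\le\tfrac32\|z\hat\Phi\|_1+\tfrac32\|\Psi(z)\|_n
\le\tfrac12\eta+\tfrac38\eta<\eta .
\]
Hence
\[
\ln W[B]=G_\emptyset\bigl(\G_B(\Phi(z))\bigr)
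+\sum_\alpha c_\alpha\,\pi\bigl[G_{\alpha\cap B}(\Phi(z))-G_\emptyset(\Phi(z))\bigr]
\]
is analytic for $|z|<z_2$. The function $\G_B(\Phi(z))$ depends only on $x_B$,
and at most $(2n)^d|B|$ regions meet $B$. So (\ref{eq:G}) yields
$|\ln W[B]|\le C_1n^{2d}|B|$.

A subset of $B$ has bounding box $B$ exactly when it meets all $2d$ faces. By
inclusion and exclusion, $\ell_B$ is a signed sum of $4^d$ terms $\ln W[B']$,
with $B'\subseteq B$ a box or empty. Lemma~\ref{lem:order} and the Schwarz
lemma now give
\[
|\ell_B|\le4^dC_1n^{2d}|B|\,(|z|/z_2)^{\lambda(B)},\qquad
|Q|\le C_1n^{2d}N\,(|z|/z_2)^{4n}.
\]
We have $|B|\le2^{\lambda(B)}$ and $n^{2d}\le2^{2dn}$, and
$\lambda(B)\ge2n$ unless $B$ is a tube. The prefactors can thus be absorbed in
a constant $C\ge1/z_2$ depending only on $d$. This proves (i) and (ii).

For (iii), first put the coupling $J$ on the $4n$ boundary bonds of one planar
square of $(n+1)\times(n+1)$ sites, and $0$ elsewhere. Let $\tau=\tanh z$, and
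let $\rho_\alpha=\prod(1+\tau\sigma_i\sigma_j)$ over the bonds of this ring
inside $\alpha$. No region meets two opposite sides of the ring. Each region
therefore meets it in a path, a single site or the empty set, and these
beliefs are normalized and consistent. They solve (\ref{eq:cvm}) and are trivial at $z=0$, so
they form the high-temperature branch. They give $W[V]=1+\tau^{4n}$.

The lattice holds $\lfloor L/(n+1)\rfloor^2L^{d-2}\ge N/(2n+2)^2$ disjoint
rings. By (P2) their contributions to $Q$ add for small $z$, and by
analyticity they add at $z=\beta J$.\qed

\begin{thebibliography}{99}
\bibitem{AT} S. K. Aggarwal, T. Tanaka, Phys. Rev. B 16, 3963 (1977).
\bibitem{An} G. An, A note on the cluster variation method,
J. Stat. Phys. 52, 727 (1988).
\bibitem{CC} M. Chertkov, V. Y. Chernyak, Loop series for discrete statistical
models on graphs, J. Stat. Mech. P06009 (2006).
\bibitem{dNE} T. de Neef, I. G. Enting, Series expansions from the finite
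lattice method, J. Phys. A 10, 801 (1977).
\bibitem{FMN} V. F\'eray, P.-L. M\'eliot, A. Nikeghbali, \emph{Mod-$\phi$
Convergence: Normality Zones and Precise Deviations}, Springer (2016).
\bibitem{GM} G. Gallavotti, S. Miracle-Sol\'e, Correlation functions of a
lattice system, Commun. Math. Phys. 7, 274 (1968).
\bibitem{HS} R. Holley, D. Stroock, Applications of the stochastic Ising model
to the Gibbs states, Commun. Math. Phys. 48, 249 (1976).
\bibitem{Israel} R. B. Israel, High-temperature analyticity in classical
lattice systems, Commun. Math. Phys. 50, 245 (1976).
\bibitem{Kikuchi} R. Kikuchi, A theory of cooperative phenomena,
Phys. Rev. 81, 988 (1951).
\bibitem{MSTA} S. Midha, G. M. Sommers, J. Tindall, D. A. Abanin, Belief
propagation and tensor network expansions for many-body quantum systems:
rigorous results and fundamental limits, arXiv:2604.03228.
\bibitem{MZ} S. Midha, Y. F. Zhang, Beyond belief propagation:
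cluster-corrected tensor network contraction with exponential convergence,
arXiv:2510.02290.
\bibitem{Pelizzola} A. Pelizzola, Cluster variation method in statistical
physics and probabilistic graphical models, J. Phys. A 38, R309 (2005).
\bibitem{Peltre} O. Peltre, \emph{Message-Passing Algorithms and Homology},
doctoral thesis (2020).
\bibitem{Penrose} O. Penrose, Convergence of fugacity expansions for classical
systems, in \emph{Statistical Mechanics: Foundations and Applications},
Benjamin (1967).
\bibitem{SDG} J. M. Sanchez, F. Ducastelle, D. Gratias, Generalized cluster
description of multicomponent systems, Physica A 128, 334 (1984).
\bibitem{Schlijper} A. G. Schlijper, Convergence of the cluster-variation
method in the thermodynamic limit, Phys. Rev. B 27, 6841 (1983).
\bibitem{SS} A. D. Scott, A. D. Sokal, The repulsive lattice gas, the
independent-set polynomial, and the Lov\'asz local lemma,
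J. Stat. Phys. 118, 1151 (2005).
\bibitem{Review} J. Tindall et al., Belief propagation for tensor networks: a
free energy perspective, arXiv:2612.13693.
\bibitem{Votyakov} E. V. Votyakov, A universal cluster variation solver in the
Hadamard basis: controlled accuracy for the Ising model in two and three
dimensions, arXiv:2612.15298.
\bibitem{WZ} C. Wang, H.-J. Zhou, Simplifying generalized belief propagation
on redundant region graphs, arXiv:1304.5112.
\bibitem{WGI} M. Welling, A. E. Gelfand, A. Ihler, A cluster-cumulant
expansion at the fixed points of belief propagation, Proc. UAI (2012);
arXiv:1210.4916.
\bibitem{XZ} J.-Q. Xiao, H. Zhou, J. Phys. A 44, 425001 (2011).
\bibitem{YFW} J. S. Yedidia, W. T. Freeman, Y. Weiss, Constructing free-energy
approximations and generalized belief propagation algorithms,
IEEE Trans. Inf. Theory 51, 2282 (2005).
\bibitem{ZW} H. Zhou, C. Wang, Region graph partition function expansion and
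approximate free energy landscapes: theory and some numerical results,
J. Stat. Phys. 148, 513 (2012); arXiv:1204.1818.
\bibitem{ZWXB} H. Zhou, C. Wang, J.-Q. Xiao, Z. Bi,
J. Stat. Mech. L12001 (2011).
\end{thebibliography}

\end{document}
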